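# How Much of Their Kernel Eigenspaces Do Different Tasks Share?

Claude

*Autonomous unpublished manuscript*

***Abstract*— Eigenfunction-based multitask learning pools the leading kernel eigenfunctions of several tasks and assumes that some are common and the others unique. We determine how large these parts are. As the number of eigenfunctions grows, the leading eigenspaces of the tasks split, up to a negligible error, into orthogonal blocks indexed by the subsets of tasks. The dimensions of the blocks are the areas in a Venn diagram with one density per task. For Matérn kernels, this density is a power of the input density. For Cauchy-type kernels, it is a power of the boundary slope of an extremal function of the support, so tasks with disjoint supports still share a positive fraction. For the Gaussian kernel, all but a vanishing fraction is shared. The results hold in every dimension and need neither smooth densities nor eigengaps. They also hold for empirical eigenfunctions whenever their number is of smaller order than the sample size.**

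***Index Terms*— Covariate shift, kernel principal components, multitask learning, spectral asymptotics, task relatedness.**

## I. Introduction

The leading eigenfunctions of a kernel integral operator are a standard basis for regression [2]. Tian *et al.* [1] built a multitask method on them. Each task contributes its own leading eigenfunctions to a pooled dictionary, and relatedness is modeled by assuming that the tasks have both common and unique eigenfunctions.

The eigenfunctions depend only on the kernel and on the input distributions. The amount of sharing can therefore be computed. If each of $T$ tasks contributes $k$ eigenfunctions, how many dimensions are common, how many are unique, and how large is the dictionary once its redundancy is removed?

We answer these questions to first order as $k\to\infty$. To each task we attach a probability density $q_t$, its *profile*. The common part has dimension about $k\int\min_tq_t$, and the dictionary has effective dimension about $k\int\max_tq_t$. A similar formula gives the part shared by exactly the tasks in any given subset. The Gram matrix of the dictionary consequently has an asymptotically integer spectrum.

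The profile depends strongly on the kernel. Two tasks on disjoint intervals share a fraction $0$ under a Matérn kernel and a fraction $1$ under the Gaussian kernel. Under the Cauchy kernel they share an explicit intermediate fraction.

Section II reviews earlier work. Section III defines the profiles and the decomposition, and Section IV states and proves the main theorem. Section V gives examples, and Section VI concludes.

## II. Related Work

Krzanowski [3] compared the principal components of several groups through the sum of their projections. The same sum underlies methods for separating joint from individual variation [4]. We compute its limiting spectrum for kernel eigenspaces.

The closest result that we know is due to Belkin [5]. For smooth radial kernels, he showed that a leading eigenfunction of one measure is well approximated in $L^2$ by sufficiently many eigenfunctions of another. His bound does not determine the overlap of two eigenspaces of comparable dimension. It also treats Gaussian and Cauchy kernels alike, whereas we find that they behave differently in the reproducing kernel Hilbert space (RKHS). Shi *et al.* [6] related the eigenfunctions of a well-separated mixture to those of its components. The bounds of [7] for empirical eigenspaces depend on an eigengap.

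Eigenvalue asymptotics for a single operator are classical. They are due to Widom [8] for convolution kernels and to Birman and Solomyak [9] for Sobolev spaces with general measures. For holomorphic functions they belong to Kolmogorov's width problem, solved through work of Zakharyuta and Nivoche [10], [11]. The Fock space is treated in [12]. Eigenvalue counts for each task do not determine the relative position of the eigenspaces.

We locate the eigenspaces with wave packets, a standard semiclassical tool [13]. For Matérn kernels and smooth densities, our population formula is the one that semiclassical calculus predicts. Our contribution in that case is its validity for rough, partly singular, and empirical measures. For Cauchy-type kernels the same prediction is false, because it confines each eigenspace to the support of its task. There we use Gaussian tests at complex points, as in analytic microlocal analysis [14], and Hörmander's estimate [15].

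## III. Decomposition of the Pooled Dictionary

### A. Eigenfunctions

Consider a kernel on $\mathbb R^d$ of the form
$$K(x,y)=(2\pi)^{-d}\int m(\eta)e^{i\eta\cdot(x-y)}d\eta,$$
where $m$ is positive, even, and integrable. Let $\mathcal H$ be its RKHS, complexified when convenient. For a finite positive measure $\mu$ of mass $\|\mu\|$, put
$$L_\mu f=\int K(\cdot,x)f(x)\,d\mu(x),\qquad \langle L_\mu f,f\rangle_{\mathcal H}=\|f\|_{L^2(\mu)}^2 .$$

Task $t\in\{1,\dots,T\}$ has input distribution $\rho_t$, whose absolutely continuous part has density $p_t$. Let $\mu_t$ be either $\rho_t$ or the empirical measure of $n_t$ independent draws from it. Let $\varphi_{t1},\varphi_{t2},\dots$ be $\mathcal H$-orthonormal eigenfunctions of $L_{\mu_t}$ in decreasing order of eigenvalue, with ties broken arbitrarily. In the empirical case these are the functions in [1, eq. (5)]. Write $P_t$ for the orthogonal projection onto the first $k_t$ of them.

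Exact sharing is very restrictive. If $\varphi$ is an eigenfunction of $L_\rho$ and $L_{\rho'}$ with positive eigenvalues $\lambda$ and $\lambda'$, then $K$ annihilates the signed measure $\varphi(\rho/\lambda-\rho'/\lambda')$. Since $m>0$, this measure is zero. Thus $\rho$ and $\rho'$ are proportional wherever $\varphi\ne0$. We therefore study the sharing of subspaces.

### B. Kernels and Task Profiles

We treat three cases. The normalizations can be arranged by rescaling the kernel and the inputs. Each profile $q_t$ is normalized to have integral one over a space $Y$.

*Case 1 (Matérn type):* The function $\log m$ is Lipschitz, and $m(\eta)\sim|\eta|^{-2s}$ at infinity with $s>d/2$. This includes all Matérn kernels. Put $\theta=d/(2s)$ and
$$[\mu]=\sum_Q\mu(Q)^\theta,$$
where $Q$ runs over the unit lattice cubes. We assume $[\rho_t]<\infty$ and $\int p_t>0$. The first condition holds for compactly supported and for Gaussian inputs. Set
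$$Y=\mathbb R^d,\qquad q_t\propto p_t^{\theta}.\tag{1}$$

*Case 2 (Cauchy type):* The function $\log m$ is Lipschitz, and $m(\eta)\sim|\eta|^\gamma e^{-2|\eta|}$ for some real $\gamma$. This includes the rational quadratic kernels $(4+|x-y|^2)^{-\alpha}$ with $\alpha\ge(d+1)/2$. We assume that the support $E_t$ of $\rho_t$ is a finite union of compact convex sets with nonempty interiors, and that $p_t>0$ almost everywhere on $E_t$.

On the tube $\mathcal D=\{w\in\mathbb C^d:|\operatorname{Im}w|<1\}$, the relative extremal function [16] of such a set $E$ is
$$u_E=\sup\{v:\ v\text{ plurisubharmonic on }\mathcal D,\ v\le0,\ v\le-1\text{ on }E\}.$$
Lemma 5 shows that the boundary slope
$$\beta_E(x,\omega)=\lim_{\delta\downarrow0}\frac{-u_E(x-i(1-\delta)\omega)}{\delta},\qquad |\omega|=1,\tag{2}$$
exists and is positive. Section IV-D shows that $\beta_E^d$ is integrable. Set
$$Y=\mathbb R^d\times\mathbb S^{d-1},\qquad q_t\propto\beta_{E_t}^d.\tag{3}$$

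*Case 3 (Gaussian):* Here $K(x,y)=e^{-|x-y|^2/2}$. We assume that $\rho_t$ has compact support and $\int p_t>0$. The space $Y$ is a single point, and $q_t=1$.

### C. Decomposition Algorithm

Let $Z=\sum_t2^{t-1}P_t$. For a nonempty set $S$ of tasks, let $\Pi_S$ be the spectral projection of $Z$ for the open interval of length one centered at $\sum_{t\in S}2^{t-1}$. The ranges of the $\Pi_S$ are mutually orthogonal and can be computed without labels.

**Algorithm 1** Splitting the pooled dictionary

1. Form the Gram matrix $\Gamma_{tj,t'j'}=\langle\varphi_{tj},\varphi_{t'j'}\rangle_{\mathcal H}$, with $j\le k_t$ and $j'\le k_{t'}$.
2. Diagonalize the matrix with entries $2^{(t+t'-2)/2}\Gamma_{tj,t'j'}$.
3. For each unit eigenvector $a$ whose eigenvalue $\nu$ lies in the interval of $S$, assign $\nu^{-1/2}\sum_{t,j}2^{(t-1)/2}a_{tj}\varphi_{tj}$ to block $S$.

Given the kernel matrices and the eigenfunctions, the cost is $O(T^2n^2k+T^3k^3)$ when $n_t=n$ and $k_t=k$.

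## IV. Theoretical Analysis

### A. Main Result

The kernel, the distributions, $d$, and $T$ are fixed. We let $k\to\infty$ with $k_t/k\to\kappa_t\in(0,\infty)$. For empirical measures we assume $k/n_t\to0$, and limits are in probability. We write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

*Definition 1 (Share of a Set of Tasks):* For nonempty $S$, let
$$v_S=\int_Y\Big(\min_{t\in S}\kappa_tq_t-\max_{t\notin S}\kappa_tq_t\Big)_+,$$
where an empty maximum is zero.

*Theorem 1:* In each of Cases 1–3, for all $t$ and all nonempty $S$,
$$\Big\|P_t-\sum_{S\ni t}\Pi_S\Big\|_{\rm HS}^2=o(k),\qquad \frac{\operatorname{rank}\Pi_S}{k}\to v_S.\tag{4}$$
In particular,
$$\frac1k\sum_{i\le k_t}\sum_{j\le k_{t'}}\langle\varphi_{ti},\varphi_{t'j}\rangle_{\mathcal H}^2\to\int_Y\min(\kappa_tq_t,\kappa_{t'}q_{t'}).\tag{5}$$

*Corollary 1:* Under the same assumptions, the following hold.

1. Fix $0<\varepsilon<1/2$. For $r=1,\dots,T$, the matrix $\Gamma$ has $k\sum_{|S|=r}v_S+o(k)$ eigenvalues within $\varepsilon$ of $r$. All but $o(k)$ of the remaining eigenvalues are below $\varepsilon$.
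2. Every sequence of orthogonal projections $\Pi$ with $\|(I-\Pi)P_t\|_{\rm HS}^2=o(k)$ for all $t$ has rank at least $k\int\max_t\kappa_tq_t-o(k)$. The projection $\sum_S\Pi_S$ attains this bound.
3. Every sequence of orthogonal projections $\Pi$ with $\|(I-P_t)\Pi\|_{\rm HS}^2=o(k)$ for all $t$ has rank at most $k\int\min_t\kappa_tq_t+o(k)$. The projection $\Pi_{\{1,\dots,T\}}$ attains this bound.

Below, $C$ denotes constants independent of $k$. Deterministic arguments are applied to samples along subsequences on which the probabilistic estimates hold almost surely.

### B. Symbols and General Estimates

*Definition 2 (Symbol):* Let $g_z$ be unit vectors, depending on $k$, with $k\int g_z\otimes g_z\,dz=I$. A sequence of self-adjoint operators $B$ has the real symbol $\sigma\in L^2(dz)$, written $B\approx\sigma$, if
$$\int\|(B-\sigma(z))g_z\|^2dz\to0.$$

This relation is linear. Since $\|B\|_{\rm HS}^2=k\int\|Bg_z\|^2dz$, it implies
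$$k^{-1}\|B\|_{\rm HS}^2\to\int\sigma^2dz.\tag{6}$$
It is also preserved under simultaneous approximation of $B$ in $\limsup k^{-1/2}\|\cdot\|_{\rm HS}$ and of $\sigma$ in $L^2$.

*Lemma 1:* Let $B\approx\sigma$, and let $\mathcal I$ be an interval at positive distance from zero. If $\sigma\notin\partial\mathcal I$ almost everywhere, then $1_{\mathcal I}(B)\approx1_{\mathcal I}(\sigma)$.

*Proof:* The spectral theorem gives
$$\|(1_{\mathcal I}(B)-1_{\mathcal I}(\sigma))g_z\|\le\min\Big\{1,\frac{\|(B-\sigma)g_z\|}{\operatorname{dist}(\sigma,\partial\mathcal I)}\Big\}.$$
The measure of $\{\operatorname{dist}(\sigma,\partial\mathcal I)<\varepsilon\}$ is finite for small $\varepsilon$ and tends to zero with $\varepsilon$. Use the first bound on this set and the second outside it. ∎

We use the Fourier transform $\hat f(\eta)=\int f(y)e^{-i\eta\cdot y}dy$ and write $a(D)$ for the multiplier $a(\eta)$. The map $J=m(D)^{1/2}$ is unitary from $L^2(\mathbb R^d)$ to $\mathcal H$, and we use it to transfer operators between the two spaces. The function $k_x=J^{-1}K(\cdot,x)$ has transform $m^{1/2}e^{-i\eta\cdot x}$.

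In Cases 1 and 2, put $\tau=k^{1/d}$, $z=(x,\xi)$, and $dz=(2\pi)^{-d}dx\,d\xi$. Define the unitary maps
$$(U_z\psi)(y)=\tau^{d/4}\psi(\sqrt\tau(y-x))e^{i\tau\xi\cdot(y-x)}.$$
Let $g_z=U_zg$, where $g$ is a real even Schwartz function of norm one with $\hat g$ supported in the unit ball. Plancherel's theorem gives the identity required in Definition 2.

For $\lambda>0$, write $A_\mu=L_\mu(L_\mu+\lambda)^{-1}$.

*Lemma 2:* Let $\mu$ be supported in a ball of radius $R$. For $W>0$ and an integer $N\ge1$, put
$$\epsilon^2=K(0,0)(eRW/N)^{2N}+\int_{|\eta|>W}m.$$
Then $\operatorname{tr}A_\mu\le N^d+\|\mu\|\epsilon^2/\lambda$. On the ball, every unit vector of $\mathcal H$ is uniformly within $\epsilon$ of a polynomial of degree less than $N$.

*Proof:* Center the ball at zero. In $\hat k_x$, discard the frequencies $|\eta|>W$ and replace $e^{-i\eta\cdot x}$ by its Taylor polynomial of degree $N-1$. This changes $k_x$ by at most $\epsilon$ in norm. The result is polynomial in $x$, which proves the second claim. It also lies in a fixed space of dimension at most $N^d$. To bound the trace, use $A_\mu\le I$ on that space and $A_\mu\le L_\mu/\lambda$ on its complement. ∎

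The next lemma prevents the eigenfunctions from escaping to infinity.

*Lemma 3:* Suppose that $\log m$ is Lipschitz. Let $\mu$ have bounded mass and support in a fixed ball. Let $B=F(L_\mu)$, where $F$ is nondecreasing and $0\le F(r)\le\min(1,r/\lambda)$. Here $\mu,F,\lambda$ may depend on $k$. Assume
$$\operatorname{tr}B=O(k),\qquad \lim_{M\to\infty}\limsup_{k\to\infty}\frac1{k\lambda}\int_{|\eta|>M\tau}m=0.$$
If $\|(B-\sigma(z))g_z\|\to0$ for almost every $z$, then $B\approx\sigma$.

*Proof:* Suppose that $|x|\le R$ on the support. Let $(\lambda_l,\varphi_l)$ be the ordered eigenpairs with $\lambda_l>0$, and put
$$v_l=J^{-1}\varphi_l=\lambda_l^{-1}\int k_x\varphi_l(x)\,d\mu(x).$$
Fix a coordinate $a$. Differentiating the Fourier transform gives
$$y_av_l=\lambda_l^{-1}\int x_ak_x\varphi_l(x)\,d\mu(x)+\tfrac i2(\partial_a\log m)(D)v_l.\tag{7}$$
Let $Q_l$ project onto the orthogonal complement of $v_1,\dots,v_{l-1}$. A unit vector $v$ in its range satisfies $\|Jv\|_{L^2(\mu)}^2\le\lambda_l$. By Cauchy–Schwarz, its inner product with the first term on the right of (7) is at most $R$ in modulus. Hence $\|Q_ly_av_l\|\le C$.

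The remaining components $\langle y_av_l,v_j\rangle$, $j<l$, are by symmetry components of $Q_jy_av_j$. Thus
$$\sum_{l\le r}\|y_av_l\|^2\le2\sum_{l\le r}\|Q_ly_av_l\|^2\le Cr$$
for every $r$. Summation by parts gives $\operatorname{tr}(B|y|^2)\le C\operatorname{tr}B$. Plancherel's theorem now yields
$$\int|x|^2\langle Bg_z,g_z\rangle dz\le C,\qquad \int_{|\xi|>M+1}\langle Bg_z,g_z\rangle dz\le\frac{C}{k\lambda}\int_{|\eta|>M\tau}m.$$
Since $\|Bg_z\|^2\le\langle Bg_z,g_z\rangle$, the integral of $\|Bg_z\|^2$ outside a large compact set is small for all large $k$. Fatou's lemma gives the same for $\sigma^2$. Bounded convergence applies on the compact set. ∎

*Lemma 4:* Let $\mu=\mu_t$, and let $N\to\infty$ with $N^d=O(k)$. With probability tending to one, all polynomials $F$ of degree at most $N$ satisfy the following.

1. In Case 2, $\sup_{E_t}|F|\le e^{o(N)}\|F\|_{L^2(\mu)}$.
2. In Case 3, $\sup_\Lambda|F|\le C^N\|F\|_{L^2(\mu)}$ for any fixed cube $\Lambda$ containing the support.

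*Proof:* It suffices to treat real $F$. The set $X=\{|F|\le M\|F\|_{L^2(\mu)}\}$ has $\mu(X)\ge1-M^{-2}$. The sets $\{|F|\le a\}$ form a class of VC dimension $O(N^d)=o(n_t)$. Uniform convergence [17] therefore gives $\rho_t(X)\ge1-2M^{-2}$ simultaneously for all $F$, with probability tending to one.

In Case 2, it follows that the volume of $E_t\setminus X$ is uniformly small for large $M$. In Case 3, the volume of $X\cap\Lambda$ is bounded below for large $M$.

The Brudnyi–Ganzburg inequality [18] implies that, for a convex body $\Lambda$ with $|X\cap\Lambda|\ge(1-\varepsilon^{2d})|\Lambda|$ and $0<\varepsilon<1$,
$$\sup_\Lambda|F|\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^N\sup_{X\cap\Lambda}|F|.$$
Apply it to each convex piece of $E_t$ with $\varepsilon$ arbitrarily small, or to the cube with a fixed $\varepsilon<1$. ∎

### C. Matérn-Type Kernels

We fix one task and drop its index.

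*Proposition 1:* In Case 1, for every $c>0$,
$$1\{L_\mu>c\tau^{-2s}\}\approx1\{c|\xi|^{2s}<p(x)\}.$$

*Proof:* Take $\lambda=\tau^{-2s}$, so that $\lambda^{-\theta}=k$. By Lemma 1, it suffices to prove
$$A_\mu\approx\sigma_p:=\frac{p(x)}{p(x)+|\xi|^{2s}}.$$

*Step 1: Perturbation bounds.* For positive measures $\nu,\nu'$, monotonicity of the inverse gives $0\le A_{\nu+\nu'}-A_\nu\le I$. It also gives
$$\operatorname{tr}A_{\nu+\nu'}=\operatorname{tr}\big[(L_\nu+L_{\nu'})(L_{\nu+\nu'}+\lambda)^{-1}\big]\le\operatorname{tr}A_\nu+\operatorname{tr}A_{\nu'}.$$

Suppose that $\nu$ is carried by a unit cube, and put $X=\|\nu\|/\lambda$. If $X\le1$, then $\operatorname{tr}A_\nu\le CX\le CX^\theta$. Otherwise, Lemma 2 with $W=X^{1/(2s)}$ and $N=\lceil e^2RW\rceil$ again gives $\operatorname{tr}A_\nu\le CX^\theta$. Summing over cubes, we obtain for all $\nu,\nu'$
$$\|A_{\nu+\nu'}-A_\nu\|_{\rm HS}^2\le\operatorname{tr}A_{\nu'}\le Ck[\nu'].\tag{8}$$
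Moreover, if $\nu\le\rho$ and $\|\nu\|\le\varepsilon$, then
$$[\nu]\le\sum_Q\min(\varepsilon,\rho(Q))^\theta\to0\qquad(\varepsilon\to0).\tag{9}$$

*Step 2: Smooth densities.* Consider the measure $p\,dx$ with $0\le p\in C_c^\infty$. Then $L/\lambda=m_\tau(D)^{1/2}\,p\,m_\tau(D)^{1/2}$, where $m_\tau=\tau^{2s}m$. Fix $\xi\ne0$. We have $m_\tau\to|\xi|^{-2s}$ uniformly on the ball $|\eta-\tau\xi|\le2\sqrt\tau$. Hence
$$p\,m_\tau(D)^{1/2}g_z=p(x)|\xi|^{-s}g_z+o(1).$$
The part of the left side with frequencies outside that ball has norm at most $C\int_{|\eta|>\sqrt\tau}|\hat p|$. This decays faster than any power of $\tau$, while $m_\tau\le C\tau^{2s}$. Therefore $(L/\lambda-p(x)|\xi|^{-2s})g_z\to0$.

Since $r/(1+r)$ is Lipschitz on $[0,\infty)$, we get $(A_{p\,dx}-\sigma_p)g_z\to0$. Lemma 3 gives $A_{p\,dx}\approx\sigma_p$.

*Step 3: General densities.* Choose $0\le p'\in C_c^\infty$ with $[\,|p-p'|dx]\le\varepsilon$. Comparing both densities with $\min(p,p')$ in (8) gives $\|A_{p\,dx}-A_{p'dx}\|_{\rm HS}^2\le Ck\varepsilon$. Jensen's inequality on each cube gives
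$$\int|\sigma_p-\sigma_{p'}|^2dz\le\int\sigma_{|p-p'|}\,dz=C\int|p-p'|^\theta dx\le C\varepsilon.$$
Thus $A_{p\,dx}\approx\sigma_p$.

*Step 4: The singular part.* Let $\nu$ be carried by a cube of side $r$. Apply Lemma 2 with $W=(\|\nu\|/r^d)^{1/(2s)}\tau$ and $N=\lceil e^2RW\rceil$. It gives
$$\limsup k^{-1}\operatorname{tr}A_\nu\le Cr^{d(1-\theta)}\|\nu\|^\theta,$$
with $C$ independent of $r$ and $\nu$.

A compact null set meets $N_r=o(r^{-d})$ grid cubes of side $r$. For a measure of mass at most one on such a set, subadditivity and Hölder's inequality bound the upper limit by $C(N_rr^d)^{1-\theta}$. It is therefore zero. The singular part of $\rho$ is such a measure plus a remainder of arbitrarily small mass. By (8) and (9), $A_\rho\approx\sigma_p$.

*Step 5: Samples.* Let $\mu$ be the empirical measure. The function $\ell(x)=\langle(L_\rho+\lambda)^{-1}k_x,k_x\rangle$ has mean $\operatorname{tr}A_\rho\le Ck$. Thus $X=\{\ell>Mk\}$ satisfies $\rho(X)\le C/M$. Put
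$$\rho'=\mu|_{X^c}+\rho|_X,\qquad \Xi=(L_\rho+\lambda)^{-1/2}(L_{\rho'}-L_\rho)(L_\rho+\lambda)^{-1/2}.$$
Independence gives
$$\mathbb E\|\Xi\|_{\rm HS}^2\le\frac1n\int_{X^c}\ell^2d\rho\le\frac{CMk^2}n=o(k).$$
The operator
$$A_{\rho'}-A_\rho=\lambda(L_\rho+\lambda)^{-1/2}\,\Xi(I+\Xi)^{-1}(L_\rho+\lambda)^{-1/2}$$
has norm at most one, and its singular values are at most those of $\Xi(I+\Xi)^{-1}$. For $a>-1$ we have $\min(1,|a|/(1+a))\le2|a|$. Hence $\|A_{\rho'}-A_\rho\|_{\rm HS}\le2\|\Xi\|_{\rm HS}$.

Finally, compare both $\rho'$ and $\mu$ with $\mu|_{X^c}$. By (8) and Jensen's inequality,
$$\mathbb E\|A_{\rho'}-A_\mu\|_{\rm HS}^2\le Ck[\rho|_X].$$
Let $k\to\infty$ and then $M\to\infty$, using (9). ∎

### D. Cauchy-Type Kernels

Write $E$ for the support and $u=u_E$. Let $\beta_\delta$ be the quotient in (2).

*Lemma 5:* The function $u$ is plurisubharmonic and satisfies
$$|\operatorname{Im}w|-1\le u(w)\le-1+C\operatorname{dist}(w,E)^{1/2}.\tag{10}$$
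As $\delta\downarrow0$, $\beta_\delta$ converges locally uniformly to a continuous function $\beta$ with $0<\beta\le1$.

*Proof:* The left side of (10) is a competitor in the definition of $u$. For the right side, every $x\in E$ is a vertex of a parallelepiped $x+\sum_j[0,1]a_j\subset E$. The edges can be chosen uniformly nondegenerate, with $\sum|a_j|<1$. In the unit disc slit along $[0,1)$, the harmonic measure of the circle at $\zeta$ is at most $C|\zeta|^{1/2}$. Apply the maximum principle to a competitor $v(x+\sum\zeta_ja_j)$, one variable at a time. This proves (10). The upper semicontinuous regularization of $u$ is then itself a competitor, so it equals $u$.

A rigid motion $\Theta$ of $\mathbb R^d$ extends to an automorphism of $\mathcal D$. If it moves the points of $E$ by at most a small $r$, then (10) and extremality give
$$u\circ\Theta\le(1-C\sqrt r)u.$$
Two nearby pairs $(x,\omega)$ in a compact set are related by such a motion. Since $0\le\beta_\delta\le1$, the family $\beta_\delta$ is locally equicontinuous.

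For $0\le\chi\in C_c^\infty(Y)$, put $V(r)=\int u(x-ir\omega)\chi\,dx\,d\omega$. The function $u$ is bounded and subharmonic in $\mathbb R^{2d}$. Using polar coordinates in the imaginary part and moving the tangential derivatives onto $\chi$, we get
$$(r^{d-1}V')'\ge-C\qquad(1/2<r<1).$$
This holds classically for the mollifications of $u$, which decrease to $u$. Hence, in the variable $\int r^{1-d}dr$, the sum of $V$ and a quadratic is convex. Since $V(1-)=0$, the quotient $-V(1-\delta)/\delta=\int\beta_\delta\chi$ has a limit.

The Arzelà–Ascoli theorem now gives locally uniform convergence. Finally, $u<0$ by the maximum principle, and Hopf's lemma gives $\beta>0$. ∎

*Proposition 2:* In Case 2, for every $c>0$,
$$P:=1\{L_\mu>e^{-2c\tau}\}\approx1\{|\xi|<c\beta(x,\xi/|\xi|)\}.$$

*Proof:* Take $\lambda=e^{-2c\tau}$. In Lemma 2, choose $W=2c\tau$ and $N=\lceil C\tau\rceil$ with $C$ large. Then $\epsilon\le e^{-c\tau}$ for large $k$, and $\operatorname{tr}P\le2\operatorname{tr}A_\mu=O(k)$. Lemma 3 reduces the claim to pointwise convergence.

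Fix $z=(x,\xi)$ with $\xi\ne0$, and put $\omega=\xi/|\xi|$. We may assume $|\xi|\ne c\beta(x,\omega)$. Let $\sigma(z)$ be the proposed symbol. The functions $\psi$ with $(P-\sigma(z))U_z\psi\to0$ form a closed subspace of $L^2$. The translates of a Gaussian span a dense subspace, so it suffices to treat all translates of one Gaussian. Up to a phase, translating $\psi$ replaces $x$ by a point $x'=x+O(\tau^{-1/2})$.

Put $b(\eta)=m(\eta)^{1/2}e^{|\eta|}$ and write $\eta=\tau\xi+\sqrt\tau\zeta$. The ratio $b(\eta)/b(\tau\xi)$ tends to one. This ratio and its inverse are bounded by a fixed polynomial in $|\zeta|$. We also have
$$0\le|\eta|-\eta\cdot\omega\le\frac{|\zeta|^2}{2|\xi|},\qquad |\eta|-\eta\cdot\omega\to\frac{|\zeta_\perp|^2}{2|\xi|},\tag{11}$$
where $\zeta_\perp$ is the component orthogonal to $\omega$. The upper bound follows from
$$|\eta-\tau\xi|^2=(|\eta|-\tau|\xi|)^2+2\tau|\xi|(|\eta|-\eta\cdot\omega).$$

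*Step 1: The region $|\xi|<c\beta(x,\omega)$.* Define $v$ by
$$\hat v(\eta)=\tau^{-d/4}\frac{b(\eta)}{b(\tau\xi)}\exp\big(\eta\cdot\omega-|\eta|-|\zeta|^2-i\eta\cdot x'\big).$$
By (11) and dominated convergence, $v=U_{(x',\xi)}\psi+o(1)$ for a fixed Gaussian $\psi$. We must show that $\langle J^{-1}f,v\rangle\to0$ uniformly over unit vectors $f\in\mathcal H$ with $Pf=0$.

Such an $f$ satisfies $\|f\|_{L^2(\mu)}\le e^{-c\tau}$. Lemmas 2 and 4 give $\sup_E|f|\le e^{-(c-o(1))\tau}$. Let $f_1=1_{|D|\le2c\tau}f$. By Cauchy–Schwarz, $|f-f_1|\le e^{-c\tau}$ on $\mathbb R^d$ and $|f_1|\le\tau^C$ on $\mathcal D$. The definition of $u$, applied to a multiple of $\log(\tau^{-C}|f_1|)$, gives
$$|f_1|\le\tau^Ce^{(c-o(1))\tau u}\quad\text{on }\mathcal D.\tag{12}$$

Since $|\xi|<c$, replacing $f$ by $f_1$ changes the inner product with $v$ by $o(1)$. The function $y\mapsto f_1(y-i(1-\delta)\omega)$ has transform $\hat f_1e^{(1-\delta)\eta\cdot\omega}$. Parseval's identity and a Gaussian integral therefore give, for $0<\delta<1$,
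$$|\langle J^{-1}f_1,v\rangle|\le\tau^C\int|f_1(y-i(1-\delta)\omega)|\,e^{\tau(\delta|\xi|+\delta^2/4-|y-x'|^2/4)}dy.\tag{13}$$

By Lemma 5, there are $\varepsilon,r>0$ with $c\beta_\delta(y,\omega)\ge|\xi|+\varepsilon$ for $|y-x|\le r$ and all small $\delta$. Fix such a $\delta<\varepsilon$ with $\delta|\xi|+\delta^2<r^2/32$.

On $|y-x|\le r$, inequality (12) bounds the integrand by $\exp(\tau(-\varepsilon\delta+\delta^2/4+o(1)))$. Outside this ball, use $|f_1|\le\tau^C$ and $|y-x'|\ge r/2$. Both contributions to (13) are exponentially small. Hence $(I-P)v\to0$.

*Step 2: The region $|\xi|>c\beta(x,\omega)$.* Put $w_0=x-i\omega$ and $w'=x'-i\omega$. Using the bilinear dot product, define
$$f_0(w)=C_\tau\exp\big(i\tau\xi\cdot(w-w')-\tfrac14\tau|\xi|\,(w-w')\cdot(w-w')\big).$$
The transform of $J^{-1}f_0$ is proportional to
$$b(\eta)^{-1}\exp\big(|\eta|-\eta\cdot\omega-|\zeta|^2/|\xi|-i\eta\cdot x'\big).$$
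By (11), a suitable $0<C_\tau\le\tau^C$ gives $J^{-1}f_0=U_{(x',\xi)}\psi+o(1)$ for another fixed Gaussian $\psi$. Direct calculation gives
$$|f_0(w)|=C_\tau\exp\Big(-\tau|\xi|\Big[\frac{1-|\operatorname{Im}w|^2}{2}+\frac{|w-w'|^2}{4}\Big]\Big).\tag{14}$$
We will change $f_0$ by $o(1)$ in $\mathcal H$ so that it becomes $o(e^{-c\tau})$ on $E$.

Choose $c'>c$ with $c'\beta(x,\omega)<|\xi|$. By Lemma 5, for some $0<r<1/4$,
$$-c'u(w)\le\tfrac12|\xi|(1-|\operatorname{Im}w|^2)\qquad(w\in\mathcal D,\ |w-w_0|\le2r).$$
Let $\chi$ be a smooth cutoff supported in $|w-w_0|\le2r$ and equal to one on $|w-w_0|\le r$. By (14), $|f_0\bar\partial\chi|e^{-c'\tau u}$ is exponentially small on $\mathcal D$.

We use Hörmander's theorem [15] in the following form. On a pseudoconvex domain, let $\Phi$ be the sum of a plurisubharmonic function and a $C^2$ function whose complex Hessian is at least $a_0I$, with $a_0>0$. Every $\bar\partial$-closed $(0,1)$-form $\alpha$ of finite weighted norm equals $\bar\partial h$ for some $h$ with
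$$\int|h|^2e^{-\Phi}\le C(a_0)\int|\alpha|^2e^{-\Phi}.$$
Apply this on the convex domain $\mathcal D$ with $\Phi=2c'\tau u+|\operatorname{Im}w|^2$ and $\alpha=f_0\bar\partial\chi$. For some $a>0$,
$$\int_{\mathcal D}|h|^2e^{-2c'\tau u}\le Ce^{-2a\tau}.\tag{15}$$

The function $f=\chi f_0-h$ is holomorphic. By (10), $c'u\le-c$ on a fixed complex neighborhood of $E$, where also $\chi=0$. The mean value inequality and (15) give $\sup_E|f|\le Ce^{-(c+a)\tau}$.

By (14), (15), and $u\le0$, the difference $F=f-f_0$ is exponentially small in $L^2(\mathcal D)$. Plancherel's theorem on horizontal slices gives
$$\int|\hat F|^2e^{2|\eta|}(1+|\eta|)^{-d}d\eta\le C\int_{\mathcal D}|F|^2.$$
Thus $F_1=1_{|D|\le2c\tau}F$ has $\|F_1\|_{\mathcal H}\to0$, and $|F-F_1|\le\tau^Ce^{-2c\tau}$ on $\mathbb R^d$. Consequently,
$$\|P(f_0+F_1)\|_{\mathcal H}\le e^{c\tau}\sup_E|f_0+F_1|\to0.$$
Hence $Pf_0\to0$. ∎

The symbol in Proposition 2 is square integrable by Lemma 3. In polar coordinates this says that $\int_Y\beta^d<\infty$, as required in (3).

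### E. The Gaussian Kernel

The functions $e_\alpha=x^\alpha e^{-|x|^2/2}/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$. Let $G_N$ project onto those with $|\alpha|\le N$.

*Proposition 3:* In Case 3, for each $t$ there is a deterministic $N'=N'(k)$ with $\operatorname{rank}G_{N'}=k_t+O(k/\log k)$ and $\|P_t-G_{N'}\|_{\rm HS}^2=O(k/\log k)$.

*Proof:* Let $N$ be the least integer with $\binom{N+d}{d}\ge k_t$. Take $f=e^{-|x|^2/2}F$, where $F=\sum F_\alpha x^\alpha$ has degree at most $N$. The coefficients of $F$ are bounded by $C^N$ times its supremum on a fixed cube. By Lemma 4,
$$\|f\|_{\mathcal H}^2=\sum\alpha!\,|F_\alpha|^2\le C^NN!\,\|f\|_{L^2(\mu_t)}^2.$$
The $k_t$th eigenvalue is therefore at least $C^{-N}/N!$.

If $|x|\le R$ on the support, a Poisson tail bound gives $\sum_{|\alpha|>N'}e_\alpha(x)^2\le R^{2N'}/N'!$. Choose $N'=N+\lceil MN/\log N\rceil$, so that $N'!/N!\ge e^{MN}$. For a large constant $M$,
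$$\operatorname{tr}[(I-G_{N'})P_t]\le C^NN!\,R^{2N'}/N'!\le e^{-N}.$$
Also $\binom{N'+d}{d}=k_t+O(k/\log k)$. The claim follows from
$$\|P_t-G_{N'}\|_{\rm HS}^2=\operatorname{rank}G_{N'}-k_t+2\operatorname{tr}[(I-G_{N'})P_t].\qquad∎$$

### F. Proofs of Theorem 1 and Corollary 1

In Cases 1 and 2, choose $c$ for task $t$ so that the set $\Omega_t$ in Proposition 1 or 2 has measure $\kappa_t$. By (6), the corresponding projection has rank $k_t+o(k)$. It is nested with $P_t$, so $P_t\approx1_{\Omega_t}$.

In Case 3, list the basis by increasing degree as $e_0,e_1,\dots$, and take $g_z=e_{\lfloor kz\rfloor}$ for $z\ge0$. Proposition 3 gives $P_t\approx1_{\Omega_t}$ with $\Omega_t=[0,\kappa_t)$.

Over each point of $Y$, the fibers of the sets $\Omega_t$ are concentric balls in Case 1 and initial segments of a ray in Cases 2 and 3. They are therefore nested, and their measures are $\kappa_tq_t$. Hence
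$$\Omega_S=\bigcap_{t\in S}\Omega_t\setminus\bigcup_{t\notin S}\Omega_t$$
has measure $v_S$.

By linearity, $Z\approx\sum_t2^{t-1}1_{\Omega_t}$. Lemma 1 gives $\Pi_S\approx1_{\Omega_S}$, so $P_t-\sum_{S\ni t}\Pi_S\approx0$. Now (6) proves (4). Equation (5) follows because its left side is $k^{-1}\operatorname{tr}(P_tP_{t'})$.

The nonzero eigenvalues of $\Gamma$ are those of $\sum_tP_t\approx\sum_t1_{\Omega_t}$. Lemma 1 and (6) give part 1 of the corollary.

For the other parts, (4) lets us replace $P_t$ by $\tilde P_t=\sum_{S\ni t}\Pi_S$. In part 2 we then have $\operatorname{tr}[(I-\Pi)\Pi_S]=o(k)$ for every $S$, so
$$\operatorname{rank}\Pi\ge\sum_S\operatorname{tr}(\Pi\Pi_S)=k\sum_Sv_S-o(k),$$
and $\sum_Sv_S=\int\max_t\kappa_tq_t$. In part 3, take the trace against $\Pi$ in
$$I-\Pi_{\{1,\dots,T\}}\le\sum_t(I-\tilde P_t).$$
Both attainment claims follow from (4). ∎

Theorem 1 also shows when a division into common and unique parts is complete. The blocks with $1<|S|<T$ have total dimension $o(k)$ if and only if the $T-1$ smallest of the numbers $\kappa_tq_t$ coincide almost everywhere on $Y$. This is automatic for two tasks and is a strong restriction for three or more.

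## V. Examples

The following are exact evaluations of Theorem 1 with $k_t=k$. We report no numerical experiments.

### A. Shifted Gaussian Inputs

Take a Matérn kernel and $\rho_t=\mathcal N(a_t,\sigma^2I)$ for $t=1,2$. The profiles are the densities of $\mathcal N(a_t,\sigma^2I/\theta)$. The common fraction is
$$2\Phi_0\Big(-\frac{\sqrt\theta\,|a_1-a_2|}{2\sigma}\Big),$$
where $\Phi_0$ is the standard normal distribution function. It increases with the smoothness of the kernel and does not depend on its bandwidth.

### B. A Chain of Three Tasks

Take a Matérn kernel and uniform inputs on $[0,2]$, $[1,3]$, and $[2,4]$. Then
$$v_{\{1\}}=v_{\{1,2\}}=v_{\{2,3\}}=v_{\{3\}}=\tfrac12,$$
and all other shares vanish. The $3k$ functions have effective dimension $2k$. To first order, the middle task has no unique part and no part common to all three tasks.

### C. Two Disjoint Intervals

Take the Cauchy kernel $(4+(x-y)^2)^{-1}$ and $E=[-r,r]$. A primitive $\Psi$ of $(\cosh\pi w-\cosh\pi r)^{-1/2}$ maps the strip $0<\operatorname{Im}w<1$ onto a rectangle. It sends $E$ and the upper boundary line to opposite sides. Thus $u_E$ is an affine function of $\operatorname{Re}\Psi$, extended by reflection. After summing over $\omega=\pm1$, the profile is
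$$q(x)\propto(\cosh\pi x+\cosh\pi r)^{-1/2}.$$

Two tasks on intervals of length $2r$, with centers at distance $\Delta>2r$, therefore share the fraction
$$2\int_{\Delta/2}^\infty q(x)\,dx\in(0,1),$$
whatever their positive densities are. As $r\to0$, this tends to $(4/\pi)\arctan e^{-\pi\Delta/4}$. For the same tasks, the fraction is $0$ under every Matérn kernel and $1$ under the Gaussian kernel.

## VI. Conclusion

For three standard kernel families, the pooled eigenfunction dictionary splits asymptotically into orthogonal blocks, one for each set of tasks, and we have computed their dimensions. The blocks can be found from unlabeled inputs. The overlap reflects the input densities for Matérn kernels, only the supports for Cauchy-type kernels, and neither for the Gaussian kernel.

The results concern RKHS geometry with $d$ and $T$ fixed, and they do not bound prediction risk. We have not obtained convergence rates in Cases 1 and 2. Purely singular input distributions, rational quadratic kernels with $\alpha<(d+1)/2$, and the regime in which $k$ is proportional to the sample size are not covered.
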